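# Informed Learning with Relational Knowledge: Order, Generalization and Sampling Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed machine learning combines labels with a risk that penalizes violations of domain knowledge. We determine how many labels this saves when the inputs are uniform $k$-tuples of $N$ entities and the knowledge is any continuous penalty on the outputs among a bounded number of entities. The setting contains all finite sets of function-free universal first-order rules, as well as numerical constraints such as low rank. At every sufficiently small fixed error, the optimal number of labels grows as $N^j$ for an **integer** $j\in\{0,\dots,k\}$, which we call the order of the knowledge. For logical rules the order is computable, and the dependence on the error and on knowledge imperfectness is polynomial. A generalized informed objective attains this rate with networks of unlimited width, whereas the usual objective can fail completely. Every rule set of order below $k$ without side information also admits polynomial-time learning from $N^{k-k/(2^k-2)+o(1)}$ labels, and we prove a matching low-degree lower bound.

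## 1. Introduction

Labels are often expensive, while general facts about the target cost nothing. A ranking is transitive, "same customer" is an equivalence relation, and a table of ratings may have low rank. Informed machine learning turns such facts into an additional risk that is evaluated on unlabeled inputs (Xu et al., 2018; von Rueden et al., 2023).

Yang and Ren (2022) asked how many labels this knowledge is worth. They identified two roles of knowledge, regularizing labels and supplementing them, and proposed an objective that weights the roles separately. Their knowledge risk examines one input at a time, and their generalization bound grows with the network width. However, first-order clauses, one of their motivating applications, usually connect several inputs. These connections are what allow a label at one input to determine the output at another.

We answer their question for all knowledge of this relational kind.

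**Order (Theorem 4.1).** We assign to the knowledge an integer $j$ that does not depend on $N$. It is computable for logical and semialgebraic knowledge.

**Generalization (Theorems 4.3 and 5.1).** Fitting every label and obeying every rule does not ensure generalization. We compile the knowledge into a new risk. Imposing it separately at labeled and unlabeled inputs gives a bound that holds for all hypotheses at once.

**Sampling complexity (Theorem 5.2).** This is the main result. On the order of $N^j$ labels are necessary and sufficient. Thus, up to constants, knowledge saves either nothing or a whole power of $N$.

**Computation (Theorems 5.3 and 5.4).** We give a polynomial-time learner whose sampling exponent can be fractional. For the hardest rules that save labels at all, it matches a low-degree lower bound.

## 2. Related Work

**Informed machine learning.** Abu-Mostafa (1993) and Balcan and Blum (2010) bound sample size by the complexity of the hypotheses compatible with the knowledge. That complexity must then be estimated case by case. Kuželka et al. (2018) study learning from a fully observed relational fragment, and Takemura et al. (2026) count the queries needed to identify one solution of a given constraint problem. Doumèche (2026) obtains minimax rates for differential equations.

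**Higher-arity VC theory.** For graphs, a qualitative form of our classification can be extracted from Lovász and Szegedy (2010) and Alon et al. (2011). Terry (2018) characterizes the hereditary classes with $2^{\Theta(N^k)}$ members. Exact counting does not give integer exponents: there are $2^{\Theta(N^{3/2})}$ graphs without a four-cycle (Kleitman and Winston, 1982).

The closest work is Chernikov and Towsner (2020). They prove, without explicit bounds, that a function of bounded slice-wise $\mathrm{VC}_j$ dimension is approximable by its $j$-ary fibers. Gishboliner et al. (2025) quantify the Boolean case $j=1$. Related learning models appear in Coregliano and Malliaris (2024, 2025) and Chernikov and Towsner (2025). Theorem 4.3 takes the idea of fiber approximation from this line. It needs a weaker hypothesis, because knowledge of small order can have unbounded slice-wise dimension. It also allows side information and violated rules.

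**Completion and low-degree methods.** Barak and Moitra (2016) study the computational gap in low-rank tensor completion. We use the low-degree framework of Schramm and Wein (2022), together with the lower bound theory of balanced complexes (Klee and Novik, 2016; Oba, 2023).

## 3. Informed Relational Learning

**Notations.** We write $[n]=\{1,\dots,n\}$, and $x_J$ for the entries of $x$ indexed by $J$. A $D$-box is a product of sets with $D$ elements each. Logarithms are natural, $H$ is entropy and $H_b$ is binary entropy. Constants $c,C>0$ never depend on $N$.

### 3.1 Preliminaries

Fix $k\ge2$. The input $x$ is uniform on $[N]^k$. Outputs lie in a compact set $\mathcal Y\subseteq[0,1]^d$ with at least two points, and $r(a,b)=\|a-b\|_\infty$. The target $y$ and all hypotheses $h$ are functions $[N]^k\to\mathcal Y$. No architecture is assumed.

The dataset $S_z$ consists of $n_z$ independent pairs $(x_i,z_i)$. The label $z\in\mathcal Y$ may have any conditional law given $x$. Define
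$$R(h)=\mathbb E\,r(h(x),y(x)),\qquad R_z(h)=\mathbb E\,r(h(x),z).$$
The *label imperfectness* is $Q_{\rm R}=R_z(y)$.

### 3.2 Integration of Knowledge

The learner knows side information $g:[N]^k\to\mathcal G$, where $\mathcal G$ is a compact metric space. It can hold features, known relations or a teacher's predictions. The *knowledge* is a continuous function
$$r_{\rm K}:(\mathcal Y\times\mathcal G)^{[v]^k}\to[0,1],$$
where $v\ge k$ is fixed and $N\ge v$.

A *grounding* is a sequence of distinct entities $e_1,\dots,e_v$. Its penalty under $h$ is $r_{\rm K}$ applied to the array $\big((h,g)(e_{t_1},\dots,e_{t_k})\big)_{t\in[v]^k}$. Let $R_{\rm K}(h)$ be the average penalty over groundings. The *knowledge imperfectness* is $Q_{\rm K}=R_{\rm K}(y)$.

A pair $(y,g)$ on a finite entity set is a *$\zeta$-model* if all its penalties are at most $\zeta$. A *model* is a $0$-model.

**Remark 1.** We call the knowledge *logical* if $\mathcal Y$ consists of the $d$ standard basis vectors, $\mathcal G$ is finite and $r_{\rm K}$ is $\{0,1\}$-valued. Then $r$ is the classification loss. Every finite set of function-free universal clauses has this form, with the unknown predicates packed into $y$ and the known ones into $g$.

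## 4. Effects of Domain Knowledge

### 4.1 Order

**Definition 1 (Order).** A nonempty $J\subseteq[k]$ is *shattered* if there are distinct $a_0,a_1\in\mathcal Y$ with the following property. For every $D$, there are disjoint $D$-element sets $A_1,\dots,A_k$ and a single $g$ on their union such that, for each $\sigma:\prod_{i\in J}A_i\to\{0,1\}$, some model $(y,g)$ on the union satisfies
$$y(x)=a_{\sigma(x_J)}\qquad\text{for all }x\in A_1\times\dots\times A_k.$$
The *order* $j$ is the largest size of a shattered set, or $0$ if there is none.

The following examples are read off from the definition.

| Knowledge | Order |
|---|---|
| Pointwise, and each value of $g$ allows at most one output | $0$ |
| Pointwise, and some value of $g$ allows two outputs | $k$ |
| A binary output is never identically $1$ on a $2$-box | $0$ |
| Equivalence relation, total order, or rank at most a fixed positive integer ($k=2$) | $1$ |
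| Partial order, or triangle inequality ($k=2$) | $2$ |
| Parity: signs multiply to $1$ on every $2$-box | $k-1$ |

The third example allows one slice to be arbitrary, so the order is not a slice-wise VC dimension.

**Theorem 4.1.** *The order of logical knowledge is computable. So is the order when $\mathcal Y$, $\mathcal G$ and $r_{\rm K}$ are semialgebraic over $\mathbb Q$.*

All proofs are in the appendix.

### 4.2 Generalization

The usual informed risk is a weighted sum of label losses and rule penalties. It can have very poor global minimizers, for all weights and any number of groundings.

**Proposition 4.2.** *For every $\tau>0$ there is logical knowledge of order $0$, with a target satisfying $Q_{\rm K}=Q_{\rm R}=0$, for which the following holds. If $n_z\le N^{k-\tau}$, then with probability $1-o(1)$ some $h$ fits all labels, violates no rule, and has $R(h)=1-o(1)$.*

We therefore extract a consequence of the knowledge that is better suited to training. Given an integer $M$, a bar denotes rounding each output coordinate down to a multiple of $1/M$.

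**Theorem 4.3 (Compilation).** *Let the knowledge have order $j$ and let $\epsilon\in(0,1/2)$. There is $M\ge3/\epsilon$, depending only on the knowledge and $\epsilon$, with the following property. For every $N$ and $g$ there are a random set $\Sigma\subseteq[N]^k$ and a random operator $T$, mapping hypotheses to $[0,1]^d$-valued functions, such that:*

1. *$|\Sigma|\le(2M)^kN^j$, and $Th$ depends on $h$ only through $\bar h|_\Sigma$.*
2. *For every fixed $h$,*
$$\mathbb E_{T,x}\,r(Th(x),h(x))\le\epsilon+(kM)^{v+1}\big(R_{\rm K}(h)+1/N\big).$$

*For logical knowledge, $M\le\epsilon^{-C}$ with $C$ depending only on the knowledge.*

**Remark 2.** The operator samples $kM$ landmark entities. It predicts at $x$ from tuples that keep at most $j$ entries of $x$ and replace the rest by landmarks. So order $1$ means that an embedding of each entity suffices, and order $2$ calls for embeddings of pairs.

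## 5. A Generalized Training Objective

Draw $T$ and a set $S_g$ of $n_g$ i.i.d. uniform inputs, independently of each other and of $S_z$. Define
$$\hat R(h)=\frac1{n_z}\sum_{S_z}r(h(x_i),z_i)+\frac1{n_z}\sum_{S_z}r(h(x_i),Th(x_i))+\frac1{n_g}\sum_{S_g}r(h(x),Th(x)).\tag{1}$$
This is the three-term form proposed by Yang and Ren, with equal weights and with the compiled knowledge risk. The second term regularizes the labels and the third supplements them.

### 5.1 Population Risk

**Theorem 5.1.** *Let $L=d\log(M+1)$. With probability at least $1-\delta$, every $h:[N]^k\to\mathcal Y$ satisfies*
$$R_z(h)\le\hat R(h)+\frac2M+\sqrt{\frac{|\Sigma|L+\log(2/\delta)}{2n_z}}+\sqrt{\frac{N^kL+\log(2/\delta)}{2n_g}}.$$

**Remark 3.** The bound does not involve width, depth or the training algorithm. It fails without the second term of (1). The hypothesis in Proposition 4.2 makes the first term zero, and by Theorem 4.3 its third term has expectation at most $\epsilon+o(1)$.

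### 5.2 Sampling Complexity

**Theorem 5.2 (Sampling complexity).** *Let the knowledge have order $j$.*

**(a)** *For every $\epsilon\in(0,1/2)$ there are a choice of $T$ and a constant $B$, independent of $N$ and $g$, with the following property. Suppose*
$$Q_{\rm K}\le1/B,\qquad n_z\ge BN^j,\qquad n_g\ge BN^k.$$
*Then any learner whose output satisfies $\hat R(\hat h)\le\hat R(y)+1/B$ has*
$$\mathbb E R_z(\hat h)\le Q_{\rm R}+\epsilon,\qquad \mathbb E R(\hat h)\le2Q_{\rm R}+\epsilon.$$
*For logical knowledge, $B\le\epsilon^{-C}$.*

**(b)** *If $j\ge1$, there are $c,\epsilon_0>0$ such that every learner with $\mathbb ER\le\epsilon_0$ on all models on $[N]$ needs $n_z\ge cN^j$.*

**(c)** *There is $C$ such that, for all sufficiently small $\epsilon$ and all sufficiently large $N$ admitting a model, every learner with $\mathbb ER\le\epsilon$ on all targets with $Q_{\rm K}\le C\epsilon$ needs $n_z\ge\epsilon N^k$.*

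*Both lower bounds hold for noiseless labels at adaptively chosen inputs.*

**Remark 4.** Any $(1/B)$-minimizer of (1) over a class containing $y$ qualifies in (a). Since learning without knowledge takes order $N^k$ labels, the saving is a factor $\Theta(N^{k-j})$ for $j\ge1$, and a bounded number of labels suffices for $j=0$. The saving survives a constant level of knowledge imperfectness, and (c) shows that this level must shrink with $\epsilon$.

**Remark 5.** For logical knowledge, suppose that $y(x)$ is always the most likely label by a margin $\mu>0$. Then $R(h)\le(R_z(h)-Q_{\rm R})/\mu$. Hence (a) gives $\mathbb ER(\hat h)\le\epsilon/\mu$ even under heavy label noise.

### 5.3 Polynomial-Time Sampling Complexity

**Theorem 5.3.** *Let the knowledge be logical, of order $j<k$, with $|\mathcal G|=1$. Take an integer $\kappa\ge2$ with $j<\kappa\le k$, requiring $k$ even if $\kappa=2$, and put $\theta=k/(2^\kappa-2)$. For all $\epsilon,\tau>0$ there is $B$ such that, if $Q_{\rm K}\le1/B$ and $N\ge B$, Algorithm 1 achieves $\mathbb ER_z(\hat h)\le Q_{\rm R}+\epsilon$ using $BN^{k-\theta+\tau}$ labels and $O(N^{2k})$ arithmetic operations.*

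The choice $\kappa=k$ is always available. To show that its exponent is a barrier, draw independent uniform functions $b_i:[N]^{k-1}\to\{\pm1\}$ and set $y(x)=\prod_{i=1}^kb_i(x_{[k]\setminus\{i\}})$. This target obeys the parity rule. Flip each label independently with a fixed probability $\nu\in(0,1/2)$.

**Theorem 5.4.** *Let $\theta=k/(2^k-2)$ and $\tau>0$. Consider predictors of $y(x)$ that are real polynomials in the labels, with coefficients depending arbitrarily on $x$ and the labeled inputs.*

**(a)** *If $n_z\le N^{k-\theta-\tau}$, every predictor of degree at most $N^{\tau/(2k)}$ has mean squared error at least $1-o(1)$.*

**(b)** *If $n_z\ge N^{k-\theta+\tau}$, some predictor of constant degree has mean squared error $o(1)$.*

## 6. Further Discussions

**Summary of analysis.** Knowledge imperfectness decides whether the knowledge can be used at a given accuracy, and the order decides how much it then saves. Computation can take back part of the saving. For the parity rule with $k=2,3,4$, the statistical exponents are $1,2,3$ and the low-degree exponents are $1,\,5/2,\,26/7$.

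**Scope.** The inputs are uniform, and the constants depend on the knowledge and can be large. We do not determine the best power of $1/\epsilon$, and we do not claim that gradient descent minimizes (1). Theorem 5.4 concerns polynomials and order $k-1$. It is evidence of computational hardness, not a lower bound for all algorithms.

## 7. Conclusion

For relational knowledge, one integer determines how the number of required labels grows with the domain. A compiled informed objective attains this growth, provided that knowledge is enforced at labeled inputs as well as at unlabeled ones.

# Appendix

## A. Training Algorithm

Split the $k$ coordinates into $\kappa$ groups whose sizes differ by at most one. For $W\subseteq[\kappa]$, let $(x'_W,x_{W^c})$ take the groups in $W$ from $x'$ and the others from $x$. For $\rho:[N]^k\to[-1,1]$ define
$$(\mathsf L_\rho\varphi)(x)=\mathbb E_{x'}\,\varphi(x')\prod_{\emptyset\ne W\subsetneq[\kappa]}\rho(x'_W,x_{W^c}).$$
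Inner products use the uniform measure. The operator $\mathsf L_\rho$ is symmetric, and the box norm is given by $\|\rho\|_\square^{2^\kappa}=\langle\rho,\mathsf L_\rho\rho\rangle$. Iterating,
$$(\mathsf L_\rho^t\rho)(x^0)=\mathbb E_{x^1,\dots,x^t}\,\rho(x^t)\prod_{l=1}^t\ \prod_{\emptyset\ne W\subsetneq[\kappa]}\rho(x^l_W,x^{l-1}_{W^c}).\tag{2}$$

Define $\theta'$ by $1/\theta'=1/\theta+1/t$, with $t$ even and large enough that $\theta'\ge\theta-\tau/2$. Suppose each labeled sample supplies $o_i\in[-1,1]$ with $\mathbb E[o_i\mid x_i]=\rho(x_i)$. A batch of $n_0=\lceil N^{k-\theta'}\rceil$ samples gives
$$\hat\rho(x)=\frac{N^k}{n_0}\sum_i\mathbf 1[x_i=x]\,o_i.$$
The *chain estimator* replaces each factor in (2) by such an estimate, using a separate batch for each factor.

**Algorithm 1.** The constants $\Lambda,\eta,n_{\rm it}$ are chosen in Appendix B.5.

1. Initialize scores $s_a(x)=0$ for all $a\in\mathcal Y$ and $x\in[N]^k$.
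2. Repeat $n_{\rm it}$ times:
   - Record $h(x)=\arg\max_as_a(x)$.
   - For each $a$, compute the chain estimator $\hat\varphi_a$ from fresh samples, with $o_i=\mathbf 1[z_i=a]-s_a(x_i)$.
   - Replace $s_a$ by $s_a+\eta(\Lambda\hat\varphi_a-\mathbf 1[h=a])$, clipped to $[0,1]$.
3. Output a uniformly chosen recorded hypothesis.

## B. Key Lemmas and Proofs of the Main Results

### B.1 Quoted Results and Key Lemmas

We use the following known facts.

- **(F1)** (Erdős, 1964.) For $s\ge1$ and $D\ge2$, a subset of $[m]^s$ containing no $D$-box has at most $Cm^{s-c}$ elements, where $C,c>0$ depend on $s,D$.
- **(F2)** (Haussler and Long, 1995.) Let $\mathcal A\subseteq[q]^n$ with $q\ge2$. If no projection of $\mathcal A$ to more than $\Delta$ coordinates contains a $2$-box, then $|\mathcal A|\le(nq^2)^\Delta$.
- **(F3)** (Product Ramsey theorem.) Color the subsets of size at most $k$ of $A_1\sqcup\dots\sqcup A_k$ with a fixed number of colors. If the $A_i$ are large enough, they have subsets of any prescribed size on whose union the color of $X$ depends only on $(|X\cap A_i|)_i$.
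- **(F4)** (Abramson and Harrington, 1978; Nešetřil and Rödl, 1983.) Fix a finite linearly ordered relational structure $P$ and a number of colors. There is a finite linearly ordered structure $P^*$ such that every coloring of its subsets of size at most $k$ admits a copy of $P$ in which isomorphic subsets have the same color.
- **(F5)** (Gowers, 2007.) If $|\varphi_i|\le1$ and $\varphi_i$ does not depend on group $i$, then $|\langle\rho,\prod_{i=1}^\kappa\varphi_i\rangle|\le\|\rho\|_\square$.
- **(F6)** (Fogelsanger, 1988; see Cruickshank et al., 2024.) Take a minimal nonempty set of triangles covering each edge an even number of times. Its graph is infinitesimally rigid at generic positions in $\mathbb R^3$.

Fix a nonempty $J\subseteq[k]$. A *pattern* is a finite linearly ordered set, split into possibly empty intervals $A_1<\dots<A_k$, together with a map $\sigma:\prod_{i\in J}A_i\to\{0,1\}$. The *shape* of a $k$-tuple records the order and equality relations among its entries and the intervals containing them. Its *type* also records $\sigma$ on all tuples formed from those entries. There are finitely many types.

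A *template* assigns an output to each type and an element of $\mathcal G$ to each shape, subject to two conditions:

- It induces a model on every pattern with $v$ points.
- It gives each $x\in\prod_iA_i$ the output $a_{\sigma(x_J)}$, for some fixed $a_0\ne a_1$.

Types are preserved under restriction, so a template induces a model on every pattern. The induced $g$ does not depend on $\sigma$.

Call $J$ *$(\gamma,D)$-shattered* if the property in Definition 1 holds at size $D$ with two relaxations. Models are replaced by $(1/D)$-models, and the requirement becomes $y(x)\in Y_{\sigma(x_J)}$ for some sets $Y_0,Y_1\subseteq\mathcal Y$ at distance at least $\gamma$.

**Lemma B.1.** *The following are equivalent: (i) $J$ is shattered; (ii) for some $\gamma>0$, $J$ is $(\gamma,D)$-shattered for all $D$; (iii) $J$ has a template.*

Next consider the entity set $[k]\times[M]$, and identify $w\in[M]^k$ with the tuple $((1,w_1),\dots,(k,w_k))$. For side information $g$ on this set, let $\mathcal F(g)$ consist of the restrictions of $\bar y$ to $[M]^k$, over all $(1/M)$-models $(y,g)$. Let $\mathrm{Far}(u)$ be the set of $w\in[M]^k$ that agree with $u$ in at most $j$ coordinates.

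**Lemma B.2.** *For each $\epsilon\in(0,1/2)$ there is $M\ge3/\epsilon$, with $M\le\epsilon^{-C}$ for logical knowledge, such that each class $\mathcal F=\mathcal F(g)$ admits a random family of maps $\Phi_u:\bar{\mathcal Y}^{\mathrm{Far}(u)}\to\bar{\mathcal Y}$ satisfying*
$$\mathbb E_{\Phi,u}\,r\big(\Phi_u(f|_{\mathrm{Far}(u)}),f(u)\big)\le2\epsilon/3\qquad\text{for all }f\in\mathcal F,$$
*where $u$ is uniform on $[M]^k$.*

**Lemma B.3.** *The chain estimator is unbiased for (2). Its second moment at each input is bounded by a constant depending only on $\kappa$ and $t$.*

A *cycle* is a finite set $Z\subseteq\mathbb N^k$ meeting every axis-parallel line in an even number of points. Its *vertices* are the pairs $(i,x_i)$ with $x\in Z$. Every cycle is a disjoint union of minimal nonempty cycles.

**Lemma B.4.** *A minimal nonempty cycle with $V$ vertices satisfies $(2^k-2)(V-k)\le k(|Z|-2)$.*

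### B.2 Proofs for Section 4

**Theorem 4.1.** By Lemma B.1, it suffices to decide which $J$ have a template. For logical knowledge this is a finite search. For semialgebraic knowledge it is a first-order sentence over the reals, which is decidable by Tarski's theorem. ∎

**Proposition 4.2.** Use two classes, $0$ and $1$, and choose $s$ with $\tau s^k>ks$. The rule forbids two $s$-boxes, on $2ks$ distinct entities, with output identically $0$ on one and identically $1$ on the other.

Suppose $J$ were shattered. Take $D=2s$, halve every $A_i$, and let $\sigma$ indicate the half containing one fixed coordinate in $J$. The first halves and the second halves then form two forbidden boxes. So the order is $0$.

Let $y\equiv0$, and let $h$ equal $0$ exactly at the labeled inputs. Then $R(h)\ge1-N^{-\tau}$. A violation requires an $s$-box of labeled inputs, which exists with probability at most $N^{ks}N^{-\tau s^k}=o(1)$. ∎

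**Theorem 4.3.** Take $M$ from Lemma B.2. Independently draw uniform landmarks $\ell_{i,t}\in[N]$ for $(i,t)\in[k]\times[M]$, a uniform $u\in[M]^k$, and a family $\Phi^{\mathcal F}$ for each of the finitely many classes in that lemma.

Given $x$, let $e$ be the landmark array with each $\ell_{i,u_i}$ replaced by $x_i$. Pull $g$ back along $e$ to $[k]\times[M]$, and let $\mathcal F$ be the resulting class. Put
$$f(w)=\bar h(e_{1,w_1},\dots,e_{k,w_k}),\qquad Th(x)=\Phi^{\mathcal F}_u(f|_{\mathrm{Far}(u)}).$$
Every tuple at which $\bar h$ is read has at least $k-j$ positions $i$ occupied by a landmark $\ell_{i,t}$. Let $\Sigma$ consist of all such tuples. Then $|\Sigma|\le\binom kjM^{k-j}N^j$, which proves part 1.

For uniform $x$, the array $e$ is i.i.d. uniform and independent of $u$. Its entries collide with probability at most $(kM)^2/N$. By Markov's inequality, the probability that they are distinct but some grounding among them has penalty above $1/M$ is at most $(kM)^vMR_{\rm K}(h)$. Outside these two events, $f\in\mathcal F$. Conditional on such an $e$, Lemma B.2 bounds the expected error by $2\epsilon/3+1/M\le\epsilon$. ∎

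### B.3 Proof of Theorem 5.1

Condition on $T$. The triangle inequality gives
$$R_z(h)\le R_z(Th)+\mathbb E_x\,r(h(x),Th(x)).$$

There are at most $e^{|\Sigma|L}$ functions $Th$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ each $R_z(Th)$ exceeds its empirical value by at most the first square root. That empirical value is at most the sum of the first two terms of (1).

There are at most $e^{N^kL}$ pairs $(\bar h,Th)$. The same argument on $S_g$ bounds $\mathbb E_x\,r(\bar h,Th)$ by its empirical value plus the second square root. Passing from $h$ to $\bar h$ and back costs $2/M$. ∎

### B.4 Proof of Theorem 5.2

**(a)** Let $M$ come from Theorem 4.3, put $N_0=(kM)^{v+1}/\epsilon$, and suppose $Q_{\rm K}\le1/N_0$.

If $N\ge N_0$, Theorem 4.3 gives $\mathbb E\hat R(y)\le Q_{\rm R}+6\epsilon$. If $N<N_0$, use $Th=\bar h$ and $\Sigma=[N]^k$ instead. The same bound holds, and so does the proof of Theorem 5.1. In both cases $|\Sigma|\le N_0^kN^j$.

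Take $B=(N_0^kL+\log(2/\epsilon))/\epsilon^2$. Theorem 5.1 with $\delta=\epsilon$ gives $R_z(\hat h)\le\hat R(y)+4\epsilon$ except with probability $\epsilon$. Hence $\mathbb ER_z(\hat h)\le Q_{\rm R}+11\epsilon$. Rescale $\epsilon$ and use $R\le R_z+Q_{\rm R}$.

**A common lower bound.** Fix $g$, and suppose the target is determined by $W$ uniform bits. Each bit selects $a_0$ or $a_1$ on its own block of inputs. The blocks are disjoint, have equal size and have total probability $\mu$. Suppose also that the output at any given input has at most $q_0$ possible values.

From $\hat h$, estimate each bit by the output that is closer to $\hat h$ on average over its block. A wrong bit contributes at least $\mu r(a_0,a_1)/(2W)$ to the risk. So if $\mathbb ER(\hat h)\le\mu r(a_0,a_1)/8$, the expected fraction of wrong bits is at most $1/4$. Each label carries at most $\log q_0$ information, even when inputs are chosen adaptively. Fano's inequality, applied to each bit, gives
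$$n_z\log q_0\ge W\big(\log2-H_b(1/4)\big)\ge W/8.\tag{3}$$

**(b)** Take a template for a shattered $J$ of size $j$. Split $[N]$ into $k$ intervals of size at least $N/(2k)$, and choose $\sigma$ uniformly. Then (3) applies with $W\ge(N/2k)^j$, $\mu\ge(2k)^{-k}$, and $q_0$ equal to the number of types.

**(c)** Fix a model and distinct outputs $a_0,a_1$. Choose $W=\lceil8\epsilon N^k/r(a_0,a_1)\rceil$ tuples with distinct entries, and overwrite their outputs by independent uniform choices from $\{a_0,a_1\}$. A grounding sees an overwritten tuple with probability at most $v^kW/(N-k)^k\le C\epsilon$ for large $N$, so $Q_{\rm K}\le C\epsilon$. Apply (3) with singleton blocks and $q_0=2$. ∎

### B.5 Proof of Theorem 5.3

The argument combines a test of the residual with a test based on the current decisions, following Gopalan et al. (2023).

For $B$ large, Theorem 4.3 provides a realization of $T$ with $\Pr(Ty\ne y)\le2\epsilon$. Since $|\mathcal G|=1$, $Ty(x)$ is a fixed $\mathcal Y$-valued function of at most $M^k$ values of $y$. Each value depends on at most $j<\kappa$ coordinates of $x$, and so ignores some group. The indicators $\mathbf 1[Ty=a]$ therefore split into at most $B_0=d^{M^k}$ products of the kind in (F5), counted over all $a$.

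Let $p_a(x)=\Pr(z=a\mid x)$ and $\rho_a=p_a-s_a$. Because $h$ maximizes the scores,
$$R_z(h)-Q_{\rm R}\le\sum_a\langle\rho_a,\mathbf 1[y=a]-\mathbf 1[h=a]\rangle\le4\epsilon+B_0\max_a\|\rho_a\|_\square-\sum_a\langle\rho_a,\mathbf 1[h=a]\rangle.$$

The spectral measure of $\rho_a$ under $\mathsf L_{\rho_a}$ has mass at most one. As $t$ is even, Jensen's inequality gives $\langle\rho_a,\mathsf L_{\rho_a}^t\rho_a\rangle\ge\|\rho_a\|_\square^{t2^\kappa}$. Set $\Lambda=B_0(B_0/\epsilon)^{t2^\kappa-1}$, so that $B_0b\le\epsilon+\Lambda b^{t2^\kappa}$ for all $b\ge0$. Then
$$R_z(h)-Q_{\rm R}\le5\epsilon+\langle\rho,\psi\rangle,\qquad \psi_a=\Lambda\mathsf L_{\rho_a}^t\rho_a-\mathbf 1[h=a],\tag{4}$$
where the inner product also sums over $a$.

By Lemma B.3, the update direction has conditional mean $\psi$ and conditional mean squared norm at most a constant $\Gamma$. Clipping does not increase the distance to $p$. So the next scores $s^+$ satisfy
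$$\mathbb E\|p-s^+\|^2\le\|p-s\|^2-2\eta\langle\rho,\psi\rangle+\eta^2\Gamma.$$
Take $\eta=\epsilon/\Gamma$ and $n_{\rm it}=\lceil d\Gamma/\epsilon^2\rceil$. Telescoping bounds the average of $\mathbb E\langle\rho,\psi\rangle$ by $\epsilon$. Substitute this in (4) and rescale $\epsilon$.

The algorithm uses a constant number of batches. Each chain estimator takes $t$ matrix-vector products, at cost $O(N^{2k})$ each. ∎

### B.6 Proof of Theorem 5.4

**(a)** Condition on all inputs, and suppose that $x$ is unlabeled, which has probability $1-o(1)$. The variables $b_i(\cdot)$ are indexed by axis-parallel lines. Hence $\mathbb E[y(x)\prod_{l\in I}z_l]=0$ unless the multiset $\{x\}\cup\{x_l:l\in I\}$ meets every line evenly.

In that case, cancel repeated pairs and decompose into minimal cycles. One of them contains $x$ and has at most $|I|+1$ points, all the others being labeled.

Now count the minimal cycles of size $n$ through $x$, listing their points one at a time. Each coordinate either repeats the same coordinate of an earlier point or is new. By Lemma B.4, there are at most $\theta(n-2)$ new coordinates. So there are at most $(n^kN^\theta)^{n-1}$ such cycles.

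For each of them, the other $n-1$ points are all labeled with probability at most $(n_z/N^k)^{n-1}$. Summing over $n\le2N^{\tau/(2k)}$ gives at most
$$\sum_{n\ge2}(2^kN^{-\tau/2})^{n-1}=o(1).$$
Outside this event every allowed polynomial is orthogonal to $y(x)$, so its conditional mean squared error is at least one.

**(b)** Condition on $y$, and use the chain estimator with $\kappa=k$ and $o_i=z_i$. Here $\rho=(1-2\nu)y$. Since $\prod_{W\subseteq[k]}y(x'_W,x_{W^c})=1$, we have $\mathsf L_yy=y$. Thus (2) is a known nonzero constant multiple of $y$. There are enough labels for $\Omega(N^{\tau/2})$ independent copies. By Lemma B.3, their rescaled average has mean squared error $o(1)$. ∎

## C. Proofs of the Lemmas in Appendix B

### C.1 Proof of Lemma B.1

The implications (iii)⇒(i)⇒(ii) are immediate. For (ii)⇒(iii) we extract indiscernibles. The method goes back to Ramsey (1930), and was used for higher-arity shattering by Chernikov et al. (2019).

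Fix $\zeta>0$, and cut $\mathcal Y$ and $\mathcal G$ into finitely many pieces of diameter at most $\zeta$. Choose a pattern $P$ containing a copy of every pattern with at most $v$ points. Regard it as an ordered structure with $k$ unary predicates and the relation $\sigma=1$.

Take $P^*$ from (F4), with enough colors to record the pieces of $y$ on all $k$-tuples from an ordered set of at most $k$ points. Delete the points of $P^*$ that do not satisfy exactly one unary predicate. They belong to no copy of $P$.

Take a witness to (ii) with $D\ge1/\zeta$ sufficiently large, ordered so that $A_1<\dots<A_k$. By (F3), pass to subsets of size $|P^*|$ on which the piece of $g(x)$ depends only on the shape of $x$. Embed the $i$th unary class of $P^*$ increasingly in the $i$th subset. Choose $\sigma$ to agree with the relation of $P^*$ on the product of the classes indexed by $J$, and let $y$ be the corresponding $(1/D)$-model.

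Color each subset of $P^*$ of size at most $k$ by the array of pieces of $y$ on its image, indexed using the order of $P^*$. Let $P'$ be the copy of $P$ supplied by (F4). Its unary classes are consecutive, so the embedding preserves its order. On its image, the piece of $y(x)$ therefore depends only on the type of $x$.

Choose one attained value for each type and each shape. On every $v$-point pattern, this assignment is within $\zeta$ of a $\zeta$-model. Tuples in $\prod_iA_i$ have exactly two types, and their assigned outputs are at least $\gamma$ apart. Let $\zeta\to0$. By compactness a subsequence of the assignments converges, and by uniform continuity of $r_{\rm K}$ its limit is a template. ∎

### C.2 Proof of Lemma B.2

We may assume $\mathcal F\ne\emptyset$. Both $\mathcal F$ and the set of families $(\Phi_u)$ are finite. By the minimax theorem, it suffices to find a deterministic family that works on average for any given prior on $\mathcal F$. Let $f$ be drawn from that prior.

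Partition $\mathbb R^d$ by a uniformly shifted grid of side $\epsilon/3$. At most $q=\lceil3/\epsilon+2\rceil^d$ cells meet $[0,1]^d$. Let $F(w)$ be the cell containing $f(w)$.

For $0<\gamma\le\epsilon/(12d)$, call a value *safe* if it is at distance at least $\gamma$ from all other cells. A fixed value is unsafe with probability at most $\alpha=6d\gamma/\epsilon\le1/2$ over the shift. For logical knowledge, instead let each output be its own cell, declare all values safe, and take $q=d$, $\gamma=1$, $\alpha=0$.

By Lemma B.1 there is $D=D(\gamma)\ge2$ such that no $J$ of size $j+1$ is $(\gamma/2,D)$-shattered. Assume $M\ge\max(D,2/\gamma)$. Below, $C$ and $c$ may depend on $k,q,D$. Entropies refer to the randomness of $f$, and outer expectations average over the shift and the sampled positions.

**Step 1: a typical small box has an unlikely configuration.** Fix the shift, a set $J$ of size $j+1$, and two cells. Fix a sequence of $D$ elements of $[M]$ for each $i\in J$, and let $(\beta_t)_{t\in[D]^J}$ be their product. For $\xi\in[M]^{[k]\setminus J}$ and a map $\sigma$ from $[D]^J$ to the two cells, put
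$$p_\sigma(\xi)=\Pr_f\big(f(\beta_t,\xi)\text{ is safe and lies in cell }\sigma(t)\text{ for all }t\big).$$

Draw an independent copy $f_\sigma$ of $f$ for every $\sigma$. Let $X$ be the set of $\xi$ at which every $f_\sigma$ realizes its own $\sigma$ in this sense. If one of the sequences has a repetition, $X$ is empty.

Otherwise $X$ contains no $D$-box. Indeed, rounding changes distances by at most $1/M\le\gamma/2$, so such a box would make $J$ $(\gamma/2,D)$-shattered. When $J=[k]$, this says that $X$ is empty. By (F1),
$$\mathbb E_\xi\prod_\sigma p_\sigma(\xi)=\mathbb E[\text{density of }X]\le CM^{-c}.$$
The number of factors is a constant. Jensen's inequality gives, with new constants,
$$\mathbb E_\xi\min_\sigma p_\sigma(\xi)\le CM^{-c}.\tag{5}$$

**Step 2: a random slice has little entropy.** Form a slice from $m$ i.i.d. uniform positions in each direction of $J$ and an independent uniform $\xi$. It has $n=m^{j+1}$ entries, indexed by $[m]^J$.

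For each $D$-box of indices and each pair of cells, mark a configuration $\sigma$ minimizing $p_\sigma$. Call $f$ *bad* if it safely realizes a marked configuration. By (5), the average probability of this is at most $Cm^{kD}M^{-c}$.

Let $\Omega$ be the set of unsafe indices. Given $\Omega$, a non-bad $f$ yields an array of cells outside $\Omega$ that avoids all marked configurations. Suppose a projection of the set of such arrays contains a $2$-box. The indices that use any one pair of cells then contain no $D$-box, since its marked configuration would occur. So (F1) shows that (F2) applies with $\Delta\le Cm^{j+1-c}$. This combination of (F1) and (F2) is due to Chernikov et al. (2019).

Describe the slice by giving $\Omega$, whether $f$ is bad, and then the cells. Concavity of $H_b$ yields
$$\mathbb EH(F\text{ on the slice})\le nH_b(\alpha)+\log2+n\alpha\log q+\Delta\log(nq^2)+Cm^{kD}M^{-c}n\log q.$$

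The entropy of an array is at least the sum of the entropies of each entry given all the others. By symmetry, these $n$ terms have equal expectations. This is an entropy form of the leave-one-out argument of Haussler et al. (1994). Hence
$$\mathbb EH(\text{first entry}\mid\text{other entries})\le\delta_{\gamma,m,M}:=H_b(\alpha)+\alpha\log q+Cm^{-c}+Cm^{kD}M^{-c}.\tag{6}$$

**Step 3: descent to arity $j$.** For $I\subseteq[k]$, let $w^I$ agree with $u$ on $I$ and be independently uniform elsewhere. Define
$$H_t=\max_{|I|\le t}\mathbb EH\big(F(w^I)\mid F|_{\mathrm{Far}(u)}\big).$$
If $|I|\le j$, then $w^I\in\mathrm{Far}(u)$ except with probability $k/M$. Thus $H_j\le k\log q/M$.

If $|I|=t>j$, choose $J\subseteq I$ of size $j+1$. Extend $w^I$ to a slice by adding $m-1$ fresh positions in each direction of $J$. This slice has the law considered in Step 2. Each of its other points, jointly with $u$, has the law of $w^{I'}$ for some $I'\subsetneq I$. The chain rule and subadditivity give
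$$H_t\le\delta_{\gamma,m,M}+m^kH_{t-1}.$$

The definition of $H_t$ does not involve $\gamma$ or $m$, so we may choose them anew for each $t$. Let $M\to\infty$, then $m\to\infty$, then $\gamma\to0$. Induction on $t$ shows that $H_k\to0$ as $M\to\infty$, uniformly over $g$ and the prior.

For logical knowledge, $\alpha=0$ and $q,D$ do not depend on $\epsilon$. Taking $m$ to be a sufficiently small power of $M$ at each step gives $H_k\le CM^{-c}$.

Choose $M\ge3/\epsilon$ with $H_k\le\epsilon/3$, and fix a shift that attains this bound for $I=[k]$. Predict an element of $\bar{\mathcal Y}$ in the conditionally most likely cell. Every distribution $p$ satisfies $1-\max p\le-\log\max p\le H(p)$, so the cell is wrong with probability at most $\epsilon/3$. A correct cell gives error at most $\epsilon/3$. ∎

### C.3 Proof of Lemma B.3

Independence of the batches gives unbiasedness. For one batch, $|\mathbb E\hat\rho(x)\hat\rho(\tilde x)|$ is at most $1$ if $x\ne\tilde x$, and at most $2N^{\theta'}$ if $x=\tilde x$.

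Expand the square of the estimator using two independent chains $(x^l)$ and $(\tilde x^l)$ that start at the same $x^0$. Let $I_l$ be the set of groups on which $x^l$ and $\tilde x^l$ agree, so that $I_0=[\kappa]$. Write $\|I\|$ for the number of coordinates in the groups $I$, and put $A=\sum_{l\ge1}\|I_l\|$.

A given sequence $(I_l)$ has probability at most $N^{-A}$. It therefore suffices to show that at most $A/\theta'$ factors have the same argument in both chains.

Factor $W$ at level $l$ coincides only if $W\subseteq I_l$ and $W^c\subseteq I_{l-1}$. With $b=|I_l|$, the number of coincidences at that level is at most
$$\min(2^b-1,\,2^\kappa-2)\le\|I_l\|/\theta.\tag{7}$$
Inequality (7) is an equality when $b\in\{0,\kappa\}$ or $\kappa=2$. In the remaining cases, no group is more than twice as large as another, so $\|I_l\|/k\ge b/(2\kappa-b)$. For $b=1$, (7) then follows from $2\kappa-1\le2^\kappa-2$. For $2\le b<\kappa$, it follows from
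$$\frac{2^b-1}{2^\kappa-2}\le2^{b-\kappa}\le\frac1{1+\kappa-b}\le\frac b{2\kappa-b}.$$

The final factor $\rho(x^t)$ coincides only if $I_t=[\kappa]$. If no $I_l$ is empty, then $A\ge t$, and the total is at most $A/\theta+A/t=A/\theta'$. Otherwise some level has $I_{l-1}=\emptyset\ne I_l$. It has no coincidences, while its allowance in (7) is at least one, which pays for the final factor. ∎

### C.4 Proof of Lemma B.4

We induct on $k$. For $k=2$, every vertex lies in at least two points, so $V\le|Z|$, as required. Let $k\ge3$.

**Minimal links.** The *link* of a vertex $(i,e)$ consists of the points with $x_i=e$, with coordinate $i$ deleted. It is a cycle. If it has a proper nonempty subcycle, give the points of that subcycle a fresh common value in coordinate $i$.

The result is a cycle with the same number of points and one more vertex. It is minimal, since undoing the change maps subcycles to subcycles. As $V\le k|Z|$, this process ends. We may therefore assume that all links are minimal.

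**Counting edges.** Join two vertices when they belong to a common point of $Z$, and let $E$ be the number of edges. We need Oba's (2023, Corollary 4.4) inequality
$$2E\ge3(k-1)V-2k(k-1).\tag{8}$$
For completeness we derive it from (F6).

Fix three coordinates, place their vertices generically in $\mathbb R^3$, and take an infinitesimal motion of the induced graph. Each $x\in Z$ gives a triangle, on which the motion agrees with a unique rigid motion. Consider the points of $Z$ that share one given rigid motion.

A line in a direction outside the three coordinates has a single triangle, so this set contains all of its points or none. Fixing all the other coordinates leaves a disjoint union of minimal cycles, and by (F6) the rigid motion is constant on each. The set is therefore a cycle, and by minimality it is all of $Z$.

So the induced graph is rigid, and if it has $V'$ vertices it has at least $3V'-6$ edges. Summing over all triples of coordinates gives (8).

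**Counting points.** We finish with the McMullen–Perles–Walkup summation over links. The link sizes sum to $k|Z|$, and their vertex counts sum to $2E$. The induction hypothesis and (8) give
$$k|Z|-2V\ge(2^{k-1}-2)\Big(\frac{2E}{k-1}-V\Big)\ge(2^k-4)(V-k).$$
Adding $2(V-k)$ to both sides proves the lemma. ∎
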